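# A Short Convergence Proof for Federated Unlearning Over Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated unlearning (FU) removes a user's contribution from a trained model through calibration rounds, and the number of these rounds governs the delay over a wireless network. In this paper, we revisit the bound on this number stated by Chen, Zhao, Xu, Zhang, and Yang for federated unlearning networks (FUN). The bound is false as printed, as we show with two quadratic counterexamples. Under the same assumptions, we prove a corrected bound by applying a one-line rescaling inequality twice and then averaging over the users. The corrected bound improves, by at least the condition number, on what the original argument gives once its two sign errors are repaired. It also implies the printed bound, unchanged, in an explicit parameter region.**

***Index Terms*—Federated unlearning, convergence analysis, distributed approximate Newton method, local accuracy, wireless networks.**

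## I. Introduction

Federated learning (FL) allows edge devices to train a common model while their data stay local [1]. The model nevertheless retains the influence of those data, and a user may later ask for that influence to be erased. Federated unlearning (FU) serves such requests. In FedEraser [2], the remaining users compute new update directions, and the server gives each direction the length of an update stored during training.

Over a wireless network, each calibration round costs time and energy. Chen *et al.* [3] combined FedEraser with the distributed approximate Newton (DANE) method [4] and minimized the delay of the resulting federated unlearning network (FUN). Their delay and energy models rest on their main theoretical result, [3, Lemma 1], which bounds the number of rounds in terms of the local accuracy.

Methods with inexact local solvers have been analyzed in several ways. Reddi *et al.* [5] studied inexact DANE, and Mahajan *et al.* [6] combined gradient-corrected local models with a line search. The closest predecessor of [3] is the work of Yang *et al.* [7, Theorem 1], which treats the same iteration without calibration. In the optimization literature, subproblems that bound the objective from above and are solved to a relative accuracy appear in CoCoA+ [8] and in the work of Lee and Wright [9]. Karimireddy, Stich, and Jaggi [10] compared quadratic models of different curvature by rescaling their argument. Our proof adapts these last two ideas to calibrated updates.

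To our knowledge, the only existing argument for the FUN bound is [3, Appendix A]. It has twenty numbered displays and passes through the exact local minimizers, their optimality conditions, their distances to the computed updates, and several gradient-norm estimates. Two of its steps reverse an inequality, and the stated bound is false. It therefore cannot be proved in its printed generality. This paper contributes the following:

- We prove a corrected bound with no additional assumption. The proof compares the local and global objectives directly, using one inequality in both directions, and needs none of the estimates just listed.
- We show that the corrected bound is at least as strong as the repaired form of [3, Lemma 1] for all admissible parameters. We also determine when it implies the printed form.
- We give a counterexample for each of the two faulty steps. In both, the stored updates come from an actual training run.

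Section II sets up the model and recalls the original claim. Section III states the corrected result, Section IV gives the counterexamples, and Section V concludes. Table I collects the notation.

**Table I. Main Notations**

| Notation | Description |
|---|---|
| $\widetilde{\mathcal K}$ | Set of the $K-1$ remaining users |
| $F_k,\ F$ | Loss of user $k$, and calibration objective |
| $\gamma,\ L$ | Lower and upper curvature bounds |
| $\xi,\ \delta$ | Weight of the global gradient, and local step size |
| $\eta,\ \epsilon_0$ | Local and global accuracy |
| $\boldsymbol h_k^{(j)},\ \hat{\boldsymbol h}_k^{(j)}$ | Stored update and new local update |
| $c_k^{(j)}$ | Calibration ratio |
| $\alpha,\ \beta$ | Smallest and largest calibration ratio |
| $E_j$ | Optimality gap after $j$ calibration rounds |

## II. System Model

We use the model of [3]. A base station (BS) serves $K\ge2$ users, and user $k$ has a loss $F_k:\mathbb R^d\to\mathbb R$. One user $k_u$ leaves, and $\widetilde{\mathcal K}$ is the set of the others.

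### A. FL Model

In each round, the BS broadcasts a model $\boldsymbol w$ and the gradient $\boldsymbol g$ of the global objective at $\boldsymbol w$. User $k$ forms the local objective

$$
G_k(\boldsymbol h)=F_k(\boldsymbol w+\boldsymbol h)-\big(\nabla F_k(\boldsymbol w)-\xi\boldsymbol g\big)^T\boldsymbol h. \tag{1}
$$

It runs gradient descent on $G_k$ from $\boldsymbol 0$, with step size $\delta$, until

$$
G_k(\boldsymbol h)-\min G_k\le\eta\,\big(G_k(\boldsymbol 0)-\min G_k\big). \tag{2}
$$

We take $0\le\eta<1$, since (2) demands no progress when $\eta=1$. Criterion (2) is the one used in [7] and in [3, Appendix A]. The display [3, (5)] has the computed value in place of the last minimum. That version implies (2), so our theorem covers it too.

Training starts from $\boldsymbol w^0$, adds the mean of the $K$ local updates in each round, and stops at relative accuracy $\epsilon_0\in(0,1)$. The BS stores the updates every $\Delta i$ rounds. We denote the stored updates by $\boldsymbol h_k^{(j)}$, numbered from $j=0$.

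### B. FU Model

The calibration objective $F$ is a convex combination of the losses $F_k$, $k\in\widetilde{\mathcal K}$. As in [3], the broadcast vector is $\nabla F$, which is the plain mean of the local gradients when the datasets have equal size. Algorithm 1 describes $N$ calibration rounds.

> **Algorithm 1: FUN calibration [3]**
>
> Set $\widetilde{\boldsymbol w}^{(0)}=\boldsymbol w^0$. For $j=0,\dots,N-1$:
>
> 1. The BS broadcasts $\boldsymbol w=\widetilde{\boldsymbol w}^{(j)}$ and $\boldsymbol g=\nabla F(\boldsymbol w)$.
> 2. Each user $k\in\widetilde{\mathcal K}$ returns an update $\hat{\boldsymbol h}_k^{(j)}$ satisfying (2).
> 3. The BS forms the next model by (3).

The update rule is

$$
\widetilde{\boldsymbol w}^{(j+1)}=\widetilde{\boldsymbol w}^{(j)}+\frac1{K-1}\sum_{k\in\widetilde{\mathcal K}}c_k^{(j)}\hat{\boldsymbol h}_k^{(j)},
\qquad
c_k^{(j)}=\frac{\|\boldsymbol h_k^{(j)}\|}{\|\hat{\boldsymbol h}_k^{(j)}\|}. \tag{3}
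$$

Following [3], we assume that the ratios are defined and positive, and we let $\alpha$ and $\beta$ be their minimum and maximum over $k\in\widetilde{\mathcal K}$ and $0\le j<N$. The other assumptions of [3] are that, for some $0<\gamma\le L$,

$$
\gamma\boldsymbol I\preceq\nabla^2F_k\preceq L\boldsymbol I\quad(k\in\widetilde{\mathcal K}),
\qquad
0<\xi\le\frac{\gamma}{L\beta}. \tag{4}
$$

Let $\widetilde{\boldsymbol w}^*$ minimize $F$, and put $E_j=F(\widetilde{\boldsymbol w}^{(j)})-F(\widetilde{\boldsymbol w}^*)$.

### C. The Original Bound

The claim of [3, Lemma 1] is that, under (4), $E_j\le\epsilon_0E_0$ whenever

$$
j\ge J_0(\eta)\triangleq\frac{2L^2\ln(1/\epsilon_0)}{\xi\beta\,\Phi(\eta)}, \tag{5}
$$

where

$$
\Phi(\eta)=(\gamma-L\xi\beta)\big(\sqrt\gamma-\sqrt{\eta L}\big)^2+(1-\eta)\gamma^2. \tag{6}
$$

Two steps of its derivation are invalid.

1. Between (A.7) and (A.8) of [3], the ratio $c_k^{(j)}$ multiplies a nonpositive quantity and is replaced by $\beta$. An upper bound requires $\alpha$.
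2. The lower bound (A.15) is squared in (A.18), although its right-hand side is negative when $\eta>\gamma/L$.

Repairing both steps turns (5) into

$$
j\ge J_1(\eta)\triangleq\frac{2L^2\ln(1/\epsilon_0)}{\xi\alpha\,\Phi_+(\eta)}, \tag{7}
$$

where $\Phi_+$ is (6) with $\sqrt\gamma-\sqrt{\eta L}$ replaced by its positive part. We use $J_1$ only for comparison.

## III. Convergence Analysis

In this section, we state the corrected bound, compare it with (5) and (7), and explain its role in resource allocation.

### A. Number of Calibration Rounds

*Theorem 1:* Under (4), every round of Algorithm 1 satisfies

$$
E_{j+1}\le\Big(1-\frac{(1-\eta)\,\xi\alpha\gamma}{L}\Big)E_j. \tag{8}
$$

Consequently, if the algorithm is run for

$$
j\ge J^\star(\eta)\triangleq\frac{L\ln(1/\epsilon_0)}{(1-\eta)\,\xi\alpha\gamma} \tag{9}
$$

rounds, then $E_j\le\epsilon_0E_0$.

*Proof:* The proof is given in Appendix A. ∎

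The idea is that $G_k(\boldsymbol h)$ and $F(\boldsymbol w+\boldsymbol h)$ have the same curvature bounds and proportional gradients at $\boldsymbol h=\boldsymbol 0$. After rescaling, the increment of each therefore bounds the increment of the other. One direction shows that a large local decrease is available. The other converts that local decrease into a global one.

### B. Comparison With the Original Bound

*Lemma 1:* Assume (4).

(i) For every $0\le\eta<1$, we have $J^\star(\eta)\le(\gamma/L)\,J_1(\eta)$.

(ii) We have $J^\star(\eta)\le J_0(\eta)$ if and only if

$$
\beta\,\Phi(\eta)\le2(1-\eta)\,\alpha\gamma L. \tag{10}
$$

Condition (10) holds if $\eta\le\gamma/L$ and $\beta/\alpha\le L/\gamma$. It also holds if $\eta>\gamma/L$ and $\beta/\alpha\le2(1-\eta)/\eta$.

*Proof:* The proof is given in Appendix B. ∎

Theorem 1 thus always implies the repaired bound (7), and it implies the printed bound (5) whenever (10) holds. This region contains the case $\alpha=\beta$, $\eta\le\gamma/L$, in which the two steps discussed in Section II-C are valid.

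The proof of Theorem 1 uses the ratios only through $\alpha\le c_k^{(j)}\le\beta$. Setting them all to one recovers [7, Theorem 1], with its round count divided by $2L/\gamma$.

### C. Use in Resource Allocation

For fixed $\eta$, the searches over transmission time, bandwidth, and delay in [3, Section III] use the round count only as a positive constant. The outer search over $\eta$ is a grid scan. Given $\alpha$ and $\beta$, the procedure therefore applies with $J^\star$ in place of $J_0$, although the resulting delays and the selected $\eta$ may change.

## IV. Counterexamples

This section shows that each error in Section II-C makes (5) fail on its own. Both examples have equal dataset sizes, $\Delta i=1$, and $\epsilon_0=10^{-3}$. Training and unlearning use the same $\xi$, $\eta$, and $\delta$, and $\eta$ lies in the interval $[10^{-3},0.99]$ scanned in [3].

### A. Impact of Unequal Calibration Ratios

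Let $d=1$, $\gamma=L=\delta=1$, $\xi=\eta=0.01$, and $q=0.99$. Here $\eta\le\gamma/L$, so only the first error matters. Fix $N$ with $20\le N\le344$ and define

$$
r_N=q^{N-1},\qquad r_j=q^j+r_{j+1}\quad(0\le j<N). \tag{11}
$$

Take $w^0=r_0$ and $m=r_0-100$. The remaining users have loss $w^2/2$, and the leaving user has loss $(w-Km)^2/2$. In both phases, the local objective is $\xi gh+h^2/2$ up to a constant, so one gradient step gives its exact minimizer $-\xi g$.

The training objective is minimized at $m$. After $j$ training rounds the model is $m+100q^j$, and hence $h_k^{(j)}=-q^j$. The relative training gap is $q^{2j}$, so training lasts $344$ rounds and stores enough updates.

During unlearning, if $\widetilde w^{(j)}=r_j$, then $\hat h_k^{(j)}=-\xi r_j$ and the calibrated step is $-q^j$. By induction,

$$
\widetilde w^{(j)}=r_j\quad(j\le N),\qquad \xi c_k^{(j)}=q^j/r_j\quad(j<N). \tag{12}
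$$

We have $r_{N-1}=2q^{N-1}$. Since $1+2q\ge2$, backward induction in (11) gives $r_j\ge2q^j$ for all $j<N$. Thus $\xi\beta=1/2$, assumption (4) holds, and

$$
J_0(\eta)=\frac{4\ln1000}{0.405+0.99}<20. \tag{13}
$$

However, $r_{20}\ge q^{19}\ge0.81$ and $r_0\le20+r_{20}$. Therefore

$$
\frac{E_{20}}{E_0}=\Big(\frac{r_{20}}{r_0}\Big)^2\ge\Big(\frac{0.81}{20.81}\Big)^2>1.5\times10^{-3}>\epsilon_0, \tag{14}
$$

which contradicts the claim (5). The choices $N=20$ and $N=344$ show that it fails whether $\beta$ is taken over the prescribed rounds or over all stored rounds. Since the local problems are solved exactly, it also fails under either reading of [3, (5)].

### B. Impact of Coarse Local Accuracy

Let $d=2$, and give all $K$ users the loss $(w_1^2+4w_2^2)/2$, so that $\gamma=1$ and $L=4$. Take

$$
\boldsymbol w^0=(1,0),\qquad\xi=\tfrac18,\qquad\delta=\tfrac1{160},\qquad\eta=(1-\delta)^2.
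$$

At a model $(x,0)$, the first local step is $(-\delta\xi x,0)$. It multiplies the local gap by $(1-\delta)^2=\eta$, so (2) holds and the local solver stops.

All losses are equal, so by induction unlearning reproduces the training run. Hence $\alpha=\beta=1$, assumption (4) holds, and only the second error matters. In both phases the model after $j$ rounds is $((1-1/1280)^j,0)$. For $j\le3600$, the relative gap satisfies

$$
\Big(1-\frac1{1280}\Big)^{2j}\ge e^{-7200/1279}>e^{-6}>\epsilon_0. \tag{15}
$$

In particular, training stores at least $3600$ rounds, and we may take $N=3600$. On the other hand,

$$
\Phi(\eta)=\tfrac12(1-2\delta)^2+2\delta-\delta^2=\tfrac12+\delta^2. \tag{16}
$$

Thus $J_0(\eta)<512\ln1000<3600$, and (15) contradicts the claim (5).

The same construction also shows that (8) can hold with equality. Use the scalar loss $w^2/2$, with $\gamma=L=\xi=1$ and $\eta=(1-\delta)^2$ for any $\delta\in(0,1)$. Then $\alpha=1$ and $E_{j+1}=\eta E_j$.

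## V. Conclusion

In this paper, we have shown that FUN calibration reaches accuracy $\epsilon_0$ once the number of rounds is at least $L\ln(1/\epsilon_0)/((1-\eta)\xi\alpha\gamma)$. The proof uses only Taylor's theorem and Jensen's inequality. The bound printed in [3] is false in general. Our result implies it under (10) and implies its repaired form for all admissible parameters. We have not determined whether the dependence on $L/\gamma$ in (9) is optimal.

## Appendix A: Proof of Theorem 1

Let $P$ and $Q$ vanish at $\boldsymbol 0$ and have Hessians between $\gamma\boldsymbol I$ and $L\boldsymbol I$. Suppose that $\nabla P(\boldsymbol 0)=s\nabla Q(\boldsymbol 0)$ with $s>0$. For every $\boldsymbol h$ and every $0\le t\le s\gamma/L$, Taylor's theorem gives

$$
P(t\boldsymbol h)\le st\Big(\nabla Q(\boldsymbol 0)^T\boldsymbol h+\frac{Lt}{2s}\|\boldsymbol h\|^2\Big)\le st\,Q(\boldsymbol h), \tag{A.1}
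$$

where the second inequality uses $Lt/s\le\gamma$.

Fix a round $j$, write $\boldsymbol w=\widetilde{\boldsymbol w}^{(j)}$, and drop the superscript $(j)$. Define

$$
\psi(\boldsymbol h)=F(\boldsymbol w+\boldsymbol h)-F(\boldsymbol w),\qquad\varphi_k(\boldsymbol h)=G_k(\boldsymbol h)-G_k(\boldsymbol 0).
$$

Both functions vanish at $\boldsymbol 0$ and satisfy the Hessian bounds in (4). By (1), $\nabla\varphi_k(\boldsymbol 0)=\xi\nabla\psi(\boldsymbol 0)$, and (2) reads $\varphi_k(\hat{\boldsymbol h}_k)\le(1-\eta)\min\varphi_k$. With $\boldsymbol u=\widetilde{\boldsymbol w}^*-\boldsymbol w$, we obtain

$$
\psi(c_k\hat{\boldsymbol h}_k)
\le\frac{c_k}{\xi}\,\varphi_k(\hat{\boldsymbol h}_k)
\le\frac{(1-\eta)c_k}{\xi}\,\varphi_k\Big(\frac{\xi\gamma}{L}\boldsymbol u\Big)
\le\frac{(1-\eta)\,\xi c_k\gamma}{L}\,\psi(\boldsymbol u). \tag{A.2}
$$

The first inequality is (A.1) with $(P,Q,s,t)=(\psi,\varphi_k,1/\xi,c_k)$, which applies because $c_k\le\beta\le\gamma/(L\xi)$. The second is the local accuracy. The third is (A.1) with $(P,Q,s,t)=(\varphi_k,\psi,\xi,\xi\gamma/L)$.

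Now $\psi(\boldsymbol u)=-E_j\le0$ and $c_k\ge\alpha$. By (3), the convexity of $\psi$, and (A.2),

$$
E_{j+1}-E_j\le\frac1{K-1}\sum_{k\in\widetilde{\mathcal K}}\psi(c_k\hat{\boldsymbol h}_k)\le-\frac{(1-\eta)\,\xi\alpha\gamma}{L}\,E_j. \tag{A.3}
$$

This is (8). Iterating and using $1-x\le e^{-x}$ gives $E_j\le e^{-j(1-\eta)\xi\alpha\gamma/L}E_0$, which is at most $\epsilon_0E_0$ under (9). ∎

## Appendix B: Proof of Lemma 1

The definitions give

$$
\frac{J^\star}{J_1}=\frac{\Phi_+}{2(1-\eta)\gamma L},\qquad\frac{J^\star}{J_0}=\frac{\beta\,\Phi}{2(1-\eta)\alpha\gamma L}. \tag{B.1}
$$

The second identity is the equivalence in (ii).

Since $L\ge\gamma$, the positive part of $\sqrt\gamma-\sqrt{\eta L}$ is at most $\sqrt\gamma\,(1-\sqrt\eta)$. Also, $(1-\sqrt\eta)^2\le1-\eta$ and $0\le\gamma-L\xi\beta\le\gamma$. Hence $\Phi_+\le2(1-\eta)\gamma^2$, which proves (i).

If $\eta\le\gamma/L$, then $\Phi=\Phi_+\le2(1-\eta)\gamma^2$, so $\beta/\alpha\le L/\gamma$ implies (10). If $\eta>\gamma/L$, then $(\sqrt{\eta L}-\sqrt\gamma)^2\le\eta L-\gamma$ and hence $\Phi\le\eta\gamma L$. In that case $\beta/\alpha\le2(1-\eta)/\eta$ implies (10). ∎
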